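\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Property}{Property}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\At}{\mathbb{A}}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\PC}{\textit{PairCert}}
\newcommand{\PB}{\textit{PairCert-base}}

\title{\PC: Optimal Unwavering and Detection Certification\\ by Cross-Checking Pairs of Patch Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A certified defender against patch attacks can promise that every wrong label comes with a warning (detection certification), or that no patch causes a wrong label or a warning at all (unwavering certification). CrossCert offers both by comparing a masking-based defender with a voting-based one, but its two conditions are only sufficient. This paper presents \PC, which compares the same base models separately on every \emph{pair} of patch regions. It enlarges both of CrossCert's certified sets at once. For the standard grid masks and column ablations, it is optimal among black-box certifiers: its unwavering set is the greatest one compatible with CrossCert's detection guarantee, and its detection set is the greatest one compatible with that unwavering set. For arbitrary patch families and any number of base defenders, we obtain in polynomial time two certified sets that contain CrossCert's and of which neither can be enlarged while the other is kept. A lighter variant decides whether to warn from fewer than $5n/2$ masked mutants for $n$ masks, where CrossCert may evaluate $n(n+1)/2$.
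\end{abstract}

\section{Introduction}

A patch attacker overwrites a bounded region of an image to mislead a deep learning model \cite{brown}. Certified recovery \cite{drs,patchguard,cleanser,salman} guarantees the benign label under every such attack. Certified detection \cite{mr,censor,vip,hicert} guarantees a warning whenever the label is wrong. Detection covers more samples, but it lets the attacker interrupt the system by provoking warnings.

Zhou et al.~\cite{crosscert} introduced unwavering certification to exclude these interruptions. Their defender, CrossCert, runs two recovery defenders and warns if they disagree. It certifies a sample as unwavering if both defenders certify the same label, and as detectable if no patch region may drive both to the same wrong label. The authors point out that these conditions are incomplete, and they leave efficiency and the use of more defenders as future work. Later techniques sharpen detection \cite{hicert} or recovery \cite{costcert,mrcert}. We know of none that enlarges both of CrossCert's certified sets or bounds how far they can be enlarged.

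This paper does both. Two benign samples can share a malicious version only if they agree outside two patch regions. The relevant evidence is therefore what remains of a sample after \emph{two} regions are erased. Our defender, \PC, asks whether the base models agree on this evidence. They may now both be vulnerable at the same patch region, as long as they do not make the same mistake on the same pair of regions. Moreover, the voting-based defender need not be robust on its own.

We make three contributions. First, we strengthen both certification theorems of CrossCert with the same base models and no additional mutants, and reduce the number of masked mutants needed for a warning decision from quadratic to linear (Thm.~\ref{thm:base}). Second, we determine the best possible form of each of the two theorems given the other (Thm.~\ref{thm:det} and, in the standard geometry, our main result, Thm.~\ref{thm:main}). Third, we construct a Pareto-optimal defender for every geometry and any number of base defenders (Thm.~\ref{thm:general}).

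\S\ref{sec:pre} fixes the notation and recalls CrossCert. \S\ref{sec:pc} develops \PC, and \S\ref{sec:eva} compares it with its peers analytically. \S\ref{sec:rel} discusses related work, and \S\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Classification Model and Patch Attacker}

A sample is an element of $[0,1]^\Omega$, where $\Omega$ is a finite set of pixels. A base model is any function from samples to a finite label set $\mathcal{Y}$ with $|\mathcal{Y}|\ge2$. The patch regions form a nonempty family $\PP$ of nonempty subsets of $\Omega$. The set $\At(x)$ consists of the samples that agree with $x$ outside some $p\in\PP$, so $x\in\At(x)$. Several simultaneous patches are modeled by putting their unions in $\PP$. A \textbf{pair} is a set $e=\{p,q\}$ of patch regions, where $p=q$ is allowed.

\subsection{Certified Defense: Detection and Unwavering Certification}

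A defender returns a label for each input and either warns or stays silent. If it stays silent, we say that it \textbf{releases} the label.

\begin{Definition}[Detectable and Unwavering Samples]
A labeled sample $(x,y)$ is \emph{detectable} if the defender releases no label other than $y$ on $\At(x)$. It is \emph{unwavering} if the defender releases $y$ on every $x'\in\At(x)$.
\end{Definition}

Taking $y$ to be the defender's prediction for $x$ gives the definitions of \cite{crosscert}. Taking $y$ to be the true label gives the detection notion of \cite{hicert}.

\subsection{Masking, Voting, and CrossCert}

\subsubsection{Votes}
The masks $m_1,\dots,m_n\subseteq\Omega$ are such that each patch region lies in one of them. A \textbf{double mask} is a pixel set $R=m_i\cup m_j$, where $i=j$ is allowed. It is \textbf{maximal} if no double mask strictly contains it. Its \textbf{mask vote} $H(R)$ is the label that a base model $h$ gives to $x$ with the pixels of $R$ set to zero. The votes $H(m_i)$ are the one-mask votes.

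An ablation is a pixel set $b$ in a family $\BB$. Its vote is the label that a base model $f$ gives to $x$ with the pixels outside $b$ set to zero. For $K\subseteq\BB$, let $N_y(K)$ count the ablations in $K$ that vote for $y$. Let $E_p$ be the set of ablations that meet $p$, and let $\Delta=\max_p|E_p|$.

The \textbf{table} $T(x)$ lists all mask votes and ablation votes of $x$. A mask vote \textbf{survives} the pair $e=\{p,q\}$ if $p\cup q\subseteq R$, and an ablation vote survives it if $b\notin E_p\cup E_q$. Surviving votes do not depend on the pixels in $p\cup q$. We write $T[e\gets z]$ for the table obtained from $T$ by setting every vote that does not survive $e$ to $z$.

\subsubsection{The Guarantees of CrossCert}\label{sec:cc}
CrossCert predicts the label $g_1$ of a revised PatchCleanser \cite{cleanser}. If the one-mask votes are unanimous, $g_1$ is their label. Otherwise, $g_1$ is the label of a unanimous row $(H(m_i\cup m_j))_j$ if there is one, and the most frequent one-mask vote if there is none.\footnote{The original algorithm inspects only the rows whose one-mask vote is not the most frequent one. Zhou et al.\ conjecture that both versions return the same label, and they do. Any two rows share an entry, so all unanimous rows have the same label. The original either finds such a row, or this label is the most frequent one-mask vote and is returned by default.}
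Let $g_2$ be the plurality label of all ablation votes. Theorems 3 and 4 of \cite{crosscert} state that $(x,y)$ is unwavering for CrossCert if $T(x)\in U^{\cc}_y$ and detectable if $T(x)\in D^{\cc}_y$, where these sets of tables are as follows.
\begin{itemize}
\item $U^{\cc}_y$: every mask vote is $y$, and $N_y(\BB)-N_z(\BB)>2\Delta$ for all $z\ne y$.
\item $D^{\cc}_y$: $g_1=y$, and there is no \emph{common attack configuration}, that is, no $p\in\PP$ and $a\neq g_1$ such that
\begin{equation}\label{eq:common}
H(R)=a\text{ for some double mask }R\supseteq p
\quad\text{and}\quad
N_a(\BB\setminus E_p)+|E_p|\ge N_{g_2}(\BB\setminus E_p).
\end{equation}
\end{itemize}

\subsubsection{The Standard Geometry}
The \textbf{standard geometry} combines the grid masks of \cite{cleanser} with the column ablations of \cite{drs,salman}. Images are $W\times W$, and $\PP$ consists of all $\rho\times\rho$ squares. The masks are the products $I_i\times I_j$ (rows by columns), where $I_1,\dots,I_k$ are $k\ge2$ intervals of equal length, listed in increasing order. Every interval of length $\rho$ lies in some $I_i$, and every $I_i$ contains a \emph{private} interval $P_i$ of length $\rho$ that lies in no other $I_j$. (For the grids of \cite{cleanser}, take the first $\rho$ positions of $I_i$ if $i<k$ and the last $\rho$ positions of $I_k$.) The ablations are the $W$ cyclic bands of $\beta$ consecutive columns. Thus $|E_p|=\Delta=\rho+\beta-1$ for all $p$, and we require $2\Delta<W$. A result assumes this geometry only if it says so.

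\section{\PC}\label{sec:pc}

\subsection{Overview}

We first show that any rule that names at most one label for each pair yields both kinds of certificate (\S\ref{sec:judge}). \PB\ uses a rule that reads one mask vote per pair, and it already improves on CrossCert (\S\ref{sec:base}). \PC\ keeps the unwavering condition of \PB\ and uses the rule that is optimal for it (\S\ref{sec:full}). Finally, we remove the assumptions on the geometry and on the number of defenders (\S\ref{sec:general}).

\subsection{Certification by Pairs}\label{sec:judge}

\begin{Definition}[Judge]
A \emph{judge} is a predicate $J_y(x;e)$ that depends only on the pixels of $x$ outside the regions of $e$ and, for each $x$ and $e$, holds for at most one label $y$. A defender \emph{follows} $J$ if, on every input $x$,
\begin{itemize}
\item[(F1)] it releases a label whenever $\exists y\,\exists p\,\forall q\;J_y(x;\{p,q\})$, and
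\item[(F2)] it releases $y$ only if $\forall q\,\exists p\;J_y(x;\{p,q\})$.
\end{itemize}
\end{Definition}

At most one label satisfies the condition in (F1), because witnesses $p$ and $p'$ for two labels would conflict on $\{p,p'\}$. The \textbf{canonical defender} of $J$ releases this label if it exists and warns otherwise. It follows $J$. The gap between (F1) and (F2) will let us save model evaluations.

Lem.~\ref{lem:judge} extends the double-masking argument of \cite{cleanser} to rules that may name no label. The intuition is that an attacker who uses a region cannot affect any pair that contains it.

\begin{lem}[Certificates from a Judge]\label{lem:judge}
Let a defender follow $J$. If $J_y(x;e)$ holds for all $e$, then $(x,y)$ is unwavering. If $J_z(x;e)$ fails for all $e$ and all $z\ne y$, then $(x,y)$ is detectable.
\end{lem}
\begin{proof}
Let $x'$ agree with $x$ outside $p_0$. The judge takes the same values for $x$ and $x'$ on every pair containing $p_0$. If $z$ is released on $x'$, then (F2) with $q=p_0$ gives $J_z(x;\{p,p_0\})$ for some $p$. Either hypothesis forces $z=y$. Under the first hypothesis, (F1) with $p=p_0$ also shows that a label is released.
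\end{proof}

\subsection{Design of the Base Framework: \PB}\label{sec:base}

For each pair $e=\{p,q\}$, fix a \textbf{jury} $K_e\subseteq\BB$ such that
\begin{equation}\label{eq:jury}
K_e\cap(E_p\cup E_q)=\emptyset
\qquad\text{and}\qquad
|\BB\setminus K_e|\le2\max\{|E_p|,|E_q|\}.
\end{equation}
The choice $K_e=\BB\setminus(E_p\cup E_q)$ is always available. For the standard geometry we specify the juries in \S\ref{sec:voting}. A jury \textbf{elects} $y$ if $N_y(K_e)\ge N_z(K_e)$ for all $z$, so it elects several labels in a tie. Our unwavering condition is
\[
U_y=\{T : \text{every maximal double mask votes for $y$, and every jury elects $y$}\}.
\]

Assign to each $p$ an index $\mu(p)$ with $p\subseteq m_{\mu(p)}$. For all $i,j$, fix a maximal double mask $R_{ij}=R_{ji}$ containing $m_i\cup m_j$, and write $H_{ij}=H(R_{ij})$. Define
\[
J^0_y(x;\{p,q\}) :\iff H_{\mu(p)\mu(q)}=y\ \text{ and }\ K_{\{p,q\}}\text{ elects }y .
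\]
This is a judge, since it reads only surviving votes and the mask vote determines $y$. Let $D^0_y$ be the set of tables for which $J^0_z$ fails on all pairs for all $z\ne y$.

\PB\ decides by Alg.~\ref{alg:base}. Its first loop is an elimination in the manner of PatchCleanser's linear-time variant \cite[App.~B]{cleanser}, and its second loop establishes (F2). All our defenders return $g_1$ as the label when they warn.

\begin{algorithm}[t]
\caption{Warning decision of \PB}\label{alg:base}
compute the ablation votes and the sets $C_y=\{\mu(p): K_{\{p,q\}}\text{ elects $y$ for all }q\}$\;
split $\mu(\PP)$ into groups $\{i,j\}$, at most one of which has $i=j$\;
for each group, evaluate $H_{ij}$ and set $\lambda(i)=\lambda(j)=H_{ij}$\;
$L\gets\{i\in\mu(\PP): i\in C_{\lambda(i)}\}$, and $O\gets\mu(\PP)$\;
\While{$L$ contains $i,j$ with $\lambda(i)\ne\lambda(j)$}{
evaluate $H_{ij}$, and remove from $L$ each of $i,j$ whose $\lambda$-value differs from it\;}
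if $L=\emptyset$, \textbf{warn} and stop; otherwise let $y$ be the common $\lambda$-value on $L$\;
\While{$L\neq\emptyset$ and $O\neq\emptyset$}{
choose $i\in L$ and $j\in O$, and evaluate $H_{ij}$\;
if $H_{ij}=y$, remove $j$ from $O$; otherwise remove $i$ from $L$\;}
if $O=\emptyset$, \textbf{release} $y$; otherwise \textbf{warn}\;
\end{algorithm}

The comparison with CrossCert rests on Lem.~\ref{lem:jury}: a common mistake on a pair is always a common attack configuration on one of its two regions.

\begin{lem}[From Pairs to Single Regions]\label{lem:jury}
Let $e=\{p,q\}$ with $|E_p|\ge|E_q|$. For every label $a$,
\begin{equation}\label{eq:count}
N_a(K_e)\le N_a(\BB\setminus E_p)\le N_a(K_e)+|E_p|.
\end{equation}
If some mask vote surviving $e$ equals $a\ne g_1$ and $N_a(K_e)\ge N_{g_2}(K_e)$, then $(p,a)$ is a common attack configuration.
\end{lem}
\begin{proof}
By \eqref{eq:jury}, $K_e$ is obtained from $\BB\setminus E_p$ by deleting at most $|E_p|$ ablations, which gives \eqref{eq:count}. The surviving double mask contains $p$, and
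\[
N_{g_2}(\BB\setminus E_p)\le N_{g_2}(K_e)+|E_p|\le N_a(K_e)+|E_p|\le N_a(\BB\setminus E_p)+|E_p| .
\]
Hence \eqref{eq:common} holds.
\end{proof}

\begin{thm}[Guarantees of the Base Framework]\label{thm:base}
\leavevmode
\begin{itemize}
\item[(a)] For \PB, $(x,y)$ is unwavering if $T(x)\in U_y$ and detectable if $T(x)\in D^0_y$.
\item[(b)] $U^{\cc}_y\subseteq U_y$ and $D^{\cc}_y\subseteq D^0_y$.
\item[(c)] Alg.~\ref{alg:base} evaluates $h$ at most $\lceil n/2\rceil+2n-1<5n/2$ times.
\end{itemize}
\end{thm}
\begin{proof}
(a) A table in $U_y$ satisfies $J^0_y$ on all pairs. By Lem.~\ref{lem:judge}, it suffices to show that the algorithm follows $J^0$. For (F1), suppose that $J^0_a(x;\{p,q\})$ holds for all $q$, and let $i=\mu(p)$. Then $i\in C_a$ and $H_{ij}=a$ for all $j\in\mu(\PP)$. So $\lambda(i)=a$, and $i$ enters $L$ and stays there during the first loop. Hence $y=a$, the second loop never removes $i$, and $O$ becomes empty. For (F2), suppose that $y$ is released, and take any $q$. The index $\mu(q)$ left $O$ because $H_{i\mu(q)}=y$ for some $i\in C_y$. A region $p$ witnessing $i\in C_y$ satisfies $J^0_y(x;\{p,q\})$.

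(b) A jury omits at most $2\Delta$ votes, so a lead of more than $2\Delta$ persists in every jury. This gives the first inclusion. If a table in $D^{\cc}_y$ satisfied $J^0_a$ on some pair with $a\ne y=g_1$, then Lem.~\ref{lem:jury} would give a common attack configuration, a contradiction.

(c) There are at most $\lceil n/2\rceil$ groups. Each later evaluation decreases $|L|+|O|$, which starts at no more than $2n$ and never reaches $0$.
\end{proof}

The set $U_y$ also absorbs the sharper, location-aware analysis of plurality voting \cite{bagcert,costcert}. That analysis requires $N_y(\BB\setminus E_p)\ge N_z(\BB\setminus E_p)+|E_p|$ for all $p$ and $z\ne y$, and by \eqref{eq:count} every jury then elects $y$.

\subsection{\PC\ Framework Design}\label{sec:full}

\subsubsection{Limitation of \PB}
The judge $J^0$ ignores all but one of the surviving mask votes, and nothing so far excludes a better certifier altogether. To discuss all possible certifiers, we use the following model.

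\begin{Definition}[Certification Scheme]
A \emph{scheme} assigns a defender to every choice of base models. It has an unwavering certifier and a detection certifier, which accept only labeled samples that are, respectively, unwavering and detectable for that defender. The defender is unrestricted. The certifiers are deterministic and access the base models through finitely many adaptively chosen evaluations on arbitrary images. A scheme \emph{retains} an unwavering (detection) condition if, for all base models, every labeled sample satisfying the condition is unwavering (detectable) for its defender.
\end{Definition}

A certifier may thus use further masks, other ablations, or trial patches. Still, it cannot exclude that the models react to a patch content it has not tried.

\begin{lem}[Indistinguishable Models]\label{lem:plant}
Suppose a certifier accepts $(x,y)$, and let $T=T(x)$. For every pair $e$ and label $z$, there are base models $h',f'$ and a sample $x''$ with $\At(x)\cap\At(x'')\neq\emptyset$ such that, under these models, the certifier still accepts $(x,y)$, the table of $x''$ is $T[e\gets z]$, and $h'(x'')=z$.
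\end{lem}
\begin{proof}
Choose $t\in(0,1]$ that is not a pixel value of $x$ or of any image evaluated by the certifier. Let $h'$ and $f'$ return $z$ on every image with a pixel equal to $t$, and agree with $h$ and $f$ elsewhere. The run of the certifier is unchanged. Write $e=\{p,q\}$, and obtain $x''$ from $x$ by setting the pixels of $p\cup q$ to $t$. A mutant of $x''$ whose vote survives $e$ is the corresponding mutant of $x$ and keeps its vote. Every other mutant contains $t$ and votes for $z$. Setting only the pixels of $p$ to $t$ gives a sample in $\At(x)\cap\At(x'')$.
\end{proof}

If $z\ne y$, it is impossible for one of $(x,y)$ and $(x'',z)$ to be unwavering and the other detectable. On their common malicious version, one guarantee demands a release that the other forbids. The optimality proofs below all end with this contradiction.

\subsubsection{Formulation of \PC}
A family $V=(V_y)_{y\in\mathcal{Y}}$ of sets of tables is \textbf{admissible} if
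\begin{itemize}
\item[(A1)] changing any vote to $y$ preserves membership in $V_y$, and
\item[(A2)] for every $T$ and $e$, at most one label $y$ satisfies $T[e\gets y]\in V_y$.
\end{itemize}
Both $U$ and $U^{\cc}$ are admissible. Condition (A1) is immediate, and (A2) holds because some maximal double mask survives each pair. For an admissible $V$, define
\[
J^V_y(x;e):\iff T(x)[e\gets y]\in V_y,
\qquad
D_y(V)=\{T: T[e\gets z]\notin V_z\text{ for all $e$ and all }z\ne y\}.
\]
By (A2), $J^V$ is a judge. It asks whether the surviving votes could belong to a sample that has been promised an unwavering certificate. \textbf{\PC\ is the canonical defender of $J^U$}, with the unwavering condition $U$ and the detection condition $D(U)$.

\begin{thm}[Optimal Detection for a Given Unwavering Condition]\label{thm:det}
Let $V$ be admissible. For the canonical defender of $J^V$, $(x,y)$ is unwavering if $T(x)\in V_y$ and detectable if $T(x)\in D_y(V)$. Conversely, if a scheme retains the unwavering condition $V$, then its detection certifier accepts $(x,y)$ only if $T(x)\in D_y(V)$.
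\end{thm}
\begin{proof}
By (A1), $T(x)\in V_y$ implies $J^V_y(x;e)$ for all $e$, so the first claim follows from Lem.~\ref{lem:judge}. Suppose the detection certifier accepts $(x,y)$ although $T(x)[e\gets z]\in V_z$ for some $e$ and $z\ne y$. Under the models of Lem.~\ref{lem:plant}, $(x,y)$ is detectable and $(x'',z)$ is unwavering, a contradiction.
\end{proof}

It remains to show that $U$ cannot be enlarged. We need two facts about the standard geometry.

\subsubsection{Analysis of Masking}
Lem.~\ref{lem:mask} says that each mask vote used in $U$ is the only mask vote to survive some pair. Some care is needed because two overlapping masks can jointly hide a patch that neither hides alone.

\begin{lem}[Isolating a Mask Vote]\label{lem:mask}
In the standard geometry, for every maximal double mask $R$ there is a pair $\{p,q\}$ such that $R$ is the only double mask containing $p\cup q$.
\end{lem}
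\begin{proof}
We first note that if a rectangle $X\times Y$ lies in $(A\times B)\cup(A'\times B')$ but in neither part, then $X\subseteq A\cap A'$ or $Y\subseteq B\cap B'$. Indeed, suppose by symmetry that $X\not\subseteq A$. A row in $X\setminus A$ shows that $Y\subseteq B'$. Hence $X\not\subseteq A'$, and a row in $X\setminus A'$ shows that $Y\subseteq B$.

Write $R=(I_i\times I_j)\cup(I_{i'}\times I_{j'})$, and take $p=P_i\times P_j$ and $q=P_{i'}\times P_{j'}$. Let $u,u'$ be masks with $p\cup q\subseteq u\cup u'$. By maximality, it suffices to prove $R\subseteq u\cup u'$.

\emph{Case 1}: Each of $p,q$ lies in one of $u,u'$. By privacy, both masks of $R$ belong to $\{u,u'\}$.

\emph{Case 2}: One of them, say $p$, lies in neither. By the first paragraph and privacy, after exchanging rows and columns if necessary, $u=I_a\times I_j$ and $u'=I_{a'}\times I_j$ with $a<a'$. Then $P_{j'}\subseteq I_j$, so $j'=j$. The set $I_a\cup I_{a'}$ contains $P_i$ and $P_{i'}$. It is an interval, because $P_i$ lies in neither part. If it contained $P_l$ with $l<a$, then $P_l$ would start no earlier than $I_a$ and end no later than $I_l$, so $P_l\subseteq I_a$, contrary to privacy. The case $l>a'$ is symmetric. Hence $i$ and $i'$ lie between $a$ and $a'$, and the interval $I_a\cup I_{a'}$ contains $I_i\cup I_{i'}$.
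\end{proof}

\subsubsection{Analysis of Voting}\label{sec:voting}
Lem.~\ref{lem:vote} says that two patches can be moved apart, so that they affect exactly $2\Delta$ ablations, without giving up any ablation that they affected before.

\begin{lem}[Spreading a Pair]\label{lem:vote}
In the standard geometry, for every pair $e=\{p,q\}$ there is a pair $e^*=\{p^*,q^*\}$ such that $E_{p^*}\cap E_{q^*}=\emptyset$, $E_p\cup E_q\subseteq E_{p^*}\cup E_{q^*}$, and every double mask containing $p^*\cup q^*$ is maximal and is not a single mask.
\end{lem}
\begin{proof}
A patch with first column $c\in[0,W-\rho]$ meets the bands whose first column lies in the cyclic window $[c-\beta+1,c+\rho-1]$ of length $\Delta$. Let $c\le c'$ be the first columns of $p$ and $q$. We choose new columns $d,d'$.
\begin{itemize}
\item If $\Delta\le c'-c\le W-\Delta$, the windows are disjoint. Take $d=c$ and $d'=c'$.
\item If $c'-c<\Delta$, take $d=\max\{0,c'-\Delta\}$ and $d'=d+\Delta$. Then $d\le c\le c'\le d'\le W-\rho$, since $\Delta<W-\Delta\le W-\rho$. The new windows are disjoint and adjacent, so they cover the old ones.
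\item If $c'-c>W-\Delta$, take $d=c$ and $d'=c+W-\Delta$. The new windows are disjoint and cyclically adjacent, and $d'<c'<d+W$, so they cover the old ones.
\end{itemize}
Place $p^*$ in column $d$ on the top edge and $q^*$ in column $d'$ on the bottom edge. Only $I_1$ contains the first row, and only $I_k$ contains the last. So a double mask containing $p^*\cup q^*$ has the form $(I_1\times I_j)\cup(I_k\times I_{j'})$. Comparing first and last rows shows that no set of this form strictly contains another.
\end{proof}

In the standard geometry, we use the juries $K_e=\BB\setminus(E_{p^*}\cup E_{q^*})$, which satisfy \eqref{eq:jury}. The voting part of $U_y$ then says that $y$ remains a plurality label after deleting the votes of any two patches with disjoint windows.

\subsubsection{Theoretical Guarantee of \PC}
We now state the main result. The idea of part (d) is that every table outside $U_y$ is two patches away from a table that CrossCert itself certifies with another label.

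\begin{thm}[Optimal Unwavering and Detection Certification]\label{thm:main}
\leavevmode
\begin{itemize}
\item[(a)] For \PC, $(x,y)$ is unwavering if $T(x)\in U_y$ and detectable if $T(x)\in D_y(U)$.
\item[(b)] $U^{\cc}_y\subseteq U_y$ and $D^{\cc}_y\subseteq D^0_y\subseteq D_y(U)$. On every sample that CrossCert certifies, \PC\ returns the same label.
\item[(c)] If a scheme retains the unwavering condition $U$, then its detection certifier accepts $(x,y)$ only if $T(x)\in D_y(U)$.
\item[(d)] In the standard geometry, if a scheme retains CrossCert's detection condition $D^{\cc}$, then its unwavering certifier accepts $(x,y)$ only if $T(x)\in U_y$.
\end{itemize}
\end{thm}
\begin{proof}
Parts (a) and (c) are Thm.~\ref{thm:det} with $V=U$.

(b) The vote $H_{\mu(p)\mu(q)}$ and the votes of $K_e$ survive $e=\{p,q\}$. Hence $J^U_z$ implies $J^0_z$, and $D^0_y\subseteq D_y(U)$. The other inclusions are Thm.~\ref{thm:base}(b). If CrossCert certifies $x$, then $(x,g_1)$ is detectable for \PC. Since $x\in\At(x)$, \PC\ returns $g_1$ whether or not it warns.

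(d) Suppose the certifier accepts $(x,y)$ although $T=T(x)\notin U_y$. We find $z\ne y$ and a pair such that setting its non-surviving votes to $z$ gives a table $T'\in D^{\cc}_z$. Under the models of Lem.~\ref{lem:plant}, $(x,y)$ is then unwavering and $(x'',z)$ is detectable, a contradiction.

\emph{Case 1}: A maximal double mask votes for some $z\ne y$. Take the pair $e$ from Lem.~\ref{lem:mask}, and let $T'=T[e\gets z]$. All mask votes of $T'$ are $z$. So $g_1=z$, and the first condition in \eqref{eq:common} fails for every $a\neq z$.

\emph{Case 2}: All maximal double masks vote for $y$, but some jury $K=K_e$ does not elect $y$. Let $z$ be a label that $K$ elects, so $N_z(K)>N_y(K)$. Let $T'=T[e^*\gets z]$, and denote its counts by $N'$. By Lem.~\ref{lem:vote}, all one-mask votes of $T'$ are $z$, so $g_1=z$, and every mask vote of $T'$ is $y$ or $z$. Thus only $a=y$ can occur in a common attack configuration. The ablations surviving $e^*$ are exactly those in $K$. Hence $N'_z(\BB)=N_z(K)+2\Delta$ and $N'_a(\BB)=N_a(K)\le N_z(K)$ for $a\ne z$, so $g_2=z$. For every $p\in\PP$,
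\[
N'_y(\BB\setminus E_p)+|E_p|\le N_y(K)+\Delta<N_z(K)+\Delta\le N'_z(\BB\setminus E_p).
\]
So the second condition in \eqref{eq:common} fails for $a=y$, and $T'\in D^{\cc}_z$.
\end{proof}

\subsubsection{Soundness and Completeness}
Parts (c) and (d) hold for every sample and every choice of base models. In the standard geometry, $U$ is therefore the \emph{greatest} unwavering condition compatible with CrossCert's detection theorem. Both parts also apply to the defender \PC\ itself, so its two conditions are complete: no black-box certifier can soundly accept a labeled sample that they reject.

If detection has priority, Thm.~\ref{thm:det} with $V=U^{\cc}$ shows that $D(U^{\cc})\supseteq D(U)$ is the greatest detection condition compatible with CrossCert's unwavering theorem. By (c), a scheme that certifies any sample in the difference must give up part of $U$.

\subsection{Arbitrary Geometries and Sets of Defenders}\label{sec:general}

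Lem.~\ref{lem:mask} and Lem.~\ref{lem:vote} need not hold for other masks, ablations, or patch families. We now enlarge $U$ so that they are not needed. Take any finite set of masking-based and voting-based defenders, at least one of them masking-based. The table collects all their votes, each voting-based defender has its own juries satisfying \eqref{eq:jury}, and $U_y$ imposes its conditions on every defender. Lem.~\ref{lem:plant} and Thm.~\ref{thm:det} hold with the same proofs.

Let $S_e\ne\emptyset$ be the set of positions in the table that belong to maximal double masks surviving $e$. Say that \textbf{$y$ withstands $z$ on $e$} in $T$ if all votes in $S_e$ are $y$ and every voting-based defender has $N_y(K_e)\ge N_z(K_e)$. Define
\[
\widehat U_y=\{T:\ \forall z\ne y\ \ \forall e\ \ \exists e'\ \text{such that $y$ withstands $z$ on $e'$ in }T[e\gets z]\}.
\]
In words, after an opponent has turned the votes affected by one pair into $z$, some pair must still support $y$ against $z$.

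\begin{thm}[Pareto-Optimal Cross-Checking]\label{thm:general}
The family $\widehat U$ is admissible, so the canonical defender of $J^{\widehat U}$ has the unwavering condition $\widehat U$ and the detection condition $D(\widehat U)$. Both are decidable in time polynomial in $|\PP|$, $|\mathcal{Y}|$, and the size of the table. Moreover:
\begin{itemize}
\item[(a)] $U_y\subseteq\widehat U_y$, and $D^{\cc}_y\subseteq D_y(\widehat U)$ for CrossCert built from any masking-based member and any voting-based member of the set.
\item[(b)] A scheme that retains $\widehat U$ certifies no sample outside $D(\widehat U)$ as detectable. A scheme that retains $D(\widehat U)$ certifies no sample outside $\widehat U$ as unwavering.
\end{itemize}
\end{thm}
\begin{proof}
The running time follows by enumerating the constantly many quantified pairs and labels. For $z\ne y$, the relation ``$y$ withstands $z$ on $e'$'' is preserved when a vote is changed to $y$, and when a vote for $z$ is changed to any label. The first fact gives (A1). We record two further consequences.

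\emph{Claim 1: If $T[e\gets a]\in\widehat U_a$ and $z\ne a$, then $a$ withstands $z$ on some pair in $T$.} Apply the definition of $\widehat U_a$ with the same pair $e$. It shows that $a$ withstands $z$ on some $e'$ in $T[e\gets z]$. Restoring $T$ changes only votes for $z$.

Call an inclusion-minimal set among the $S_e$ a \emph{core}. Every $S_e$ contains a core.

\emph{Claim 2: If $T[e\gets a]\in\widehat U_a$, then every core contained in $S_e$ votes unanimously for $a$ in $T$.} Let $S_d\subseteq S_e$ be a core, and take any $z\ne a$. In $(T[e\gets a])[d\gets z]$, some $S_{e'}$ votes unanimously for $a$. This forces $S_{e'}\subseteq S_d$, so $S_{e'}=S_d$ by minimality. These votes are the same as in $T$.

Claim 2 gives (A2), because cores are nonempty. So Thm.~\ref{thm:det} applies to $\widehat U$.

(a) For the first inclusion, take $e'=e$. For the second, suppose $g_1=y$ and $T[e\gets a]\in\widehat U_a$ with $a\ne y$. Apply Claim 1 with $z=g_2$ if $g_2\ne a$, and with any $z\ne a$ otherwise. In both cases we obtain a pair $e'$ with a surviving mask vote $a$ and $N_a(K_{e'})\ge N_{g_2}(K_{e'})$ for the two chosen defenders. By Lem.~\ref{lem:jury}, $T\notin D^{\cc}_y$.

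(b) The first statement is Thm.~\ref{thm:det}. For the second, let $T\notin\widehat U_y$. By Lem.~\ref{lem:plant}, it suffices to find $e$ and $z\ne y$ such that $T'=T[e\gets z]\in D_z(\widehat U)$. That is, $T'[d\gets a]\in\widehat U_a$ must imply $a=z$ for every pair $d$.

\emph{Case 1}: Some core $S_e$ contains a vote $z\ne y$ in $T$. Use this $e$ and $z$. No other core is contained in $S_e$, so every core contains a vote for $z$ in $T'$. Claim 2 gives $a=z$.

\emph{Case 2}: All cores vote unanimously for $y$ in $T$. Choose $z$ and $e$ that violate the definition of $\widehat U_y$, so that $y$ withstands $z$ on no pair in $T'$. Every core vote in $T'$ is $y$ or $z$, so Claim 2 gives $a\in\{y,z\}$. Claim 1 excludes $a=y$.
\end{proof}

\section{Evaluation}\label{sec:eva}

\subsection{Research Questions}
Our evaluation is analytical. It addresses three questions.
\begin{itemize}
\item[RQ1] Are both improvements over CrossCert strict?
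\item[RQ2] Could the leading detection defenders be upgraded to give unwavering certificates?
\item[RQ3] Could the warning decision use far fewer masked mutants?
\end{itemize}

\subsection{Results and Analysis}

\subsubsection{Answering RQ1}\label{sec:rq1}
Take ImageNet-sized parameters: $W=224$, $\rho=32$, $\beta=19$, and $36$ masks of side $64$ at the offsets $0,33,66,99,132,160$. Then $\Delta=50$. A sample without zero pixels has distinct mutants, so every table is realized by some base models.

Let a band vote for $y$ if its first column is $0,1,2$, or $3$ modulo $7$, and for $z$ otherwise. Then $y$ leads by $128-96=32$ overall and by $6$ or $8$ within each window. It therefore leads by at least $16$ in every jury. In contrast, turning any one window into votes for $z$ overturns the plurality. No sharper black-box analysis of the voting-based defender could certify this sample.
\begin{itemize}
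\item If all mask votes are $y$, the table lies in $U_y\setminus U^{\cc}_y$.
\item If the union of two opposite corner masks votes for $z$ and all other mask votes are $y$, then either corner gives a common attack configuration. Since no jury elects a label other than $y$, the table lies in $D^0_y\setminus D^{\cc}_y$. Both of our frameworks also release $y$ on this sample, by (F1) with $p$ in a third corner.
\end{itemize}
So both improvements are strict, already for \PB. By Thm.~\ref{thm:main}(b), neither certified accuracy can fall below CrossCert's on any dataset when the base models are the same.

\subsubsection{Answering RQ2}
PatchCensor \cite{censor}, ViP \cite{vip}, and HiCert \cite{hicert} all retain the \emph{one-mask condition}: $(x,y)$ is detectable if $h(x)$ and all one-mask votes equal $y$. Zhou et al.~\cite{crosscert} describe a conflict between the existing designs for this condition and for recovery. Property~\ref{prop:oma} shows that no redesign removes it.

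\begin{Property}\label{prop:oma}
Suppose that some two patch regions lie in no common mask. If a scheme retains the one-mask condition, its unwavering certifier accepts nothing.
\end{Property}
\begin{proof}
If it accepts $(x,y)$, apply Lem.~\ref{lem:plant} to these two regions and any $z\ne y$. No one-mask vote survives, so $(x'',z)$ satisfies the one-mask condition and is detectable, a contradiction.
\end{proof}

These defenders certify some samples that \PC\ does not, at the price of all unwavering certificates. Conversely, the ablation votes of \S\ref{sec:rq1} give a detection certificate under \PC\ however wrong the mask votes are.

\subsubsection{Answering RQ3}
For $n=36$, Alg.~\ref{alg:base} evaluates at most $89$ masked mutants, while CrossCert may go through all $666$ pairs of masks. Both use the same ablation votes. When each pixel lies in a bounded number of masks, the following lower bound is $\Omega(n)$, so the linear order is optimal.

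\begin{Property}
In the standard geometry with masks of side $\ell$, a deterministic black-box defender that retains $U^{\cc}$ and $D^{\cc}$ evaluates $h$ at least $W^2/(2\ell^2)$ times on some input.
\end{Property}
\begin{proof}
Let $h$ and $f$ be constantly $y$, and let $x$ have no zero pixel. Then $T(x)\in U^{\cc}_y$, so $y$ is released on $x$. With fewer evaluations, the double masks whose mutants were evaluated miss a pixel, so some region $p$ lies in none of them. Change $h$ to $z\ne y$ on all unevaluated images. The defender still releases $y$ on $x$. Obtain $x''$ by filling $p$ with a nonzero value that occurs in no evaluated image. All mask votes of $x''$ are $z$, so $T(x'')\in D^{\cc}_z$. Since $x\in\At(x'')$, this is a contradiction.
\end{proof}

\subsection{Threats to Validity}
We have not measured the gains on trained models. The optimality results concern black-box certifiers and real-valued pixels. They do not restrict a certifier that inspects model weights or enumerates a finite pixel alphabet. The bound of Thm.~\ref{thm:base}(c) does not include computing $g_1$ for a warned input, and \PC\ itself may read all maximal double masks. On samples that CrossCert does not certify, our label may differ from $g_1$, so we make no claim about clean accuracy.

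\PC\ may also warn on benign samples on which CrossCert is silent. If only silent samples are to be counted, one can override a warning and release $g_1$ whenever CrossCert is silent on the input and certifies it as detectable. This keeps $U$, and it keeps $D^{\cc}$ by CrossCert's detection theorem. It also keeps every $(x,y)$ satisfying $D(U)$ on which CrossCert releases $y$. Indeed, CrossCert cannot certify any $x'\in\At(x)$ with another label, because $x\in\At(x')$. Both separations of \S\ref{sec:rq1} therefore persist under this stricter metric.

\section{Related Work}\label{sec:rel}

Certified recovery relies on voting \cite{drs,salman,bagcert,costcert} or on masking \cite{cleanser,cure}. Our canonical defender is PatchCleanser's search for a unanimous row \cite{cleanser}, applied to a rule that may abstain. Discarding windows of local evidence, as our juries do, appears in PatchGuard \cite{patchguard} and, with double masking of features, in PatchCURE \cite{cure}. MajorCert \cite{majorcert} combines voting-based defenders one patch region at a time, and Jonas and Evans \cite{jonas} certify ensembles jointly under norm-bounded attacks. MRCert \cite{mrcert} certifies inputs that may already be patched. If it warns on uncertified inputs, it also provides both guarantees studied here, but its unwavering condition then requires agreement under every four masks. This is a different trade-off, and we do not claim to contain its certified sets.

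Certified detection by masking began with Minority Reports \cite{mr} and was improved by PatchCensor, ViP, and HiCert \cite{censor,vip,hicert}. CrossCert \cite{crosscert} is the closest work. Unwavering certification and the idea of cross-checking masking against voting are due to it. The argument through a common malicious version is the classical distance argument for error correction and detection, which Tram\`er \cite{tramer} used to relate robust detection to robust classification. The passage from $U$ to $\widehat U$ is modeled on the closure of a Galois connection \cite{birkhoff}. What we add is the cross-check on pairs, the explicit optimal conditions, and a closure that can be computed in polynomial time for any number of labels.

\section{Conclusion}\label{sec:con}

Cross-checking on pairs of patch regions enlarges both certified sets of CrossCert without new models or mutants. In the standard geometry, the resulting unwavering condition is the greatest that black-box certification allows alongside CrossCert's detection guarantee, and the resulting detection condition is the greatest that it allows alongside this unwavering condition. A Pareto-optimal counterpart exists for every geometry and any number of base defenders. Measuring the gains empirically and training base models for the new conditions remain to be done.

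\end{document}
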